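# Lower Bounds for Differentially Private Bandit Submodular Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Cardoso and Cummings showed that online submodular minimization with bandit feedback admits differentially private algorithms with sublinear regret. We study how small this regret can be for $n$ elements, $T$ rounds and losses in $[-1,1]$. We assume that $\epsilon\le1$, that $\delta\le\epsilon^2$, and that $n$ is at least polylogarithmic in $T$.

Our first result is a pair of lower bounds. An algorithm that is $(\epsilon,\delta)$-private against adaptive adversaries has worst-case regret $\tilde\Omega(\min\{T,\,(nT)^{3/5}/\epsilon^{2/5},\,n^2/\epsilon\})$ against them. For oblivious adversaries the bound is $\tilde\Omega(\min\{T,\,nT^{1/3}/\epsilon^{2/3},\,n^{5/3}/\epsilon\})$.

Our second result is that the exponents $3/5$ and $2/5$ are exact. For $T\le\max\{n^3,n^{7/3}/\epsilon\}$, the minimax pseudo-regret against adaptive adversaries is
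$$\tilde\Theta\Big(\min\Big\{T,\ (nT)^{2/3}+\frac{(nT)^{3/5}}{\epsilon^{2/5}}\Big\}\Big).$$
The matching algorithm satisfies pure differential privacy. It comes from a minimax argument, and we do not claim that it is efficient.

## 1 Introduction

In *bandit submodular minimization*, an algorithm plays a set $S_t\subseteq[n]$ in each of $T$ rounds. It pays $f_t(S_t)$ for an unknown submodular function $f_t:2^{[n]}\to[-1,1]$, and it sees only this number. When each $f_t$ describes one person, the sets played later can expose that person. Cardoso and Cummings [CC18] introduced the private version of the problem and stated a regret bound of $\tilde O(n^{3/2}T^{3/4}/\epsilon)$, later improved to $\tilde O(n^{3/2}T^{2/3}/\epsilon)$ [CC19]. We ask how much of the cost of privacy is unavoidable.

An *adaptive adversary* is a sequence of rules, the $t$-th of which maps $S_1,\dots,S_{t-1}$ to $f_t$. The adversary is *oblivious* if its rules are constant. We measure performance by the pseudo-regret
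$$\mathrm{Regret}(T)=\max_{A\subseteq[n]}\ \mathbb E\sum_{t=1}^T\big(f_t(S_t)-f_t(A)\big).$$
This is at most the expected regret against the best set in hindsight, with equality for oblivious adversaries. Our lower bounds therefore hold for both notions.

**Definition 1 (Differential privacy [DMNS06, JRSS23]).** Two adversaries are *neighbors* if their rules agree in all rounds but one. An algorithm is *$(\epsilon,\delta)$-private against a class* of adversaries if, for all neighbors in the class, the two laws $P,P'$ of $(S_1,\dots,S_T)$ satisfy $P(E)\le e^\epsilon P'(E)+\delta$ for every event $E$.

For the oblivious class this is the definition in [CC18]. When $\delta=0$ we say *$\epsilon$-private*, and the class does not matter. Indeed, an output sequence has the same probability against an adaptive adversary as against the fixed functions that the adversary would produce along that sequence.

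Throughout, $n,T\ge2$, $0<\epsilon\le1$ and $0\le\delta\le\epsilon^2$. Tildes hide powers of $\log(nT)$, and $c_0,c_1,c_2$ are large absolute constants.

**Motivating Example.** In the retail application of [CC18], the elements are complementary products and each round is a customer. Privately deciding whether to display one product costs about $1/\epsilon$ customers. One might hope that privacy adds only $n/\epsilon$ to the regret for a catalog of $n$ products. We show that it can add $n^{5/3}/\epsilon$, up to logarithms, even if all preferences are fixed in advance.

### 1.1 Our Results and Techniques

The lower bounds in the next three theorems assume $n\ge c_1\log^4(nT)$.

**Theorem 1 (Adaptive adversaries).** For every algorithm that is $(\epsilon,\delta)$-private against adaptive adversaries, some adaptive adversary forces
$$\mathrm{Regret}(T)=\tilde\Omega\Big(\min\Big\{T,\ \frac{(nT)^{3/5}}{\epsilon^{2/5}},\ \frac{n^2}{\epsilon}\Big\}\Big).$$

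**Theorem 2 (Oblivious adversaries).** For every algorithm that is $(\epsilon,\delta)$-private against oblivious adversaries, some fixed sequence of functions forces
$$\mathrm{Regret}(T)=\tilde\Omega\Big(\min\Big\{T,\ \frac{nT^{1/3}}{\epsilon^{2/3}},\ \frac{n^{5/3}}{\epsilon}\Big\}\Big).$$

Thus a guarantee of the form $\tilde O(\mathrm{poly}(n)T^\beta+n^a/\epsilon)$ with $\beta<1$ requires $a\ge5/3$, and it requires $a\ge2$ against adaptive adversaries. To see this, take $T=n^3/\epsilon$ with $\epsilon$ a small enough inverse power of $n$.

**Theorem 3 (Tightness).** If $T\le n^4/\epsilon$, there is an $\epsilon$-private algorithm that guarantees, against every adaptive adversary,
$$\mathrm{Regret}(T)=\tilde O\Big(\min\Big\{T,\ (nT)^{2/3}+\frac{(nT)^{3/5}}{\epsilon^{2/5}}\Big\}\Big).$$
If $T\le\max\{n^3,n^{7/3}/\epsilon\}$, this is optimal up to logarithms among algorithms that are $(\epsilon,\delta)$-private against adaptive adversaries.

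Our subject is the term containing $\epsilon$, which is the larger one when $\epsilon\le(nT)^{-1/6}$. For example, the minimax pseudo-regret is $\tilde\Theta(n^2/\epsilon)$ when $T=n^{7/3}/\epsilon$ and $\epsilon\le n^{-2/3}$. We carry the other term through the proofs so that the bounds match for every $\epsilon$. We do not determine the rate at longer horizons, or whether Theorem 2 is tight.

The lower bounds use about $k$ *packets* of $m\approx n/k$ elements. A submodular penalty lets the algorithm split only one packet for free. Each packet carries a random linear signal. Learning it privately costs regret about $m^{3/2}/\epsilon$, and the adversary replaces the packet just before it is learned.

The signals are steps of random walks of length about $k^2$, and the endpoints of the walks define the comparator. One comparator therefore profits from about $k^3$ packets, which gives regret $k^3m^{3/2}/\epsilon$. The comparator splits all the packets, so we exempt it from the penalty. The exemption preserves submodularity and stays undetected for $k$ up to about $n^{1/3}$. An oblivious adversary must replace all packets together, which loses a factor of $k$.

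The upper bound estimates marginal values for a whole block of elements from one observation. Large blocks need more noise. We control this with a potential that measures how fast the elements of a block drift apart.

### 1.2 Related Work

Without privacy, Hazan and Kale [HK12] obtained regret $O(nT^{2/3})$, and Ito's lower bound [Ito19] gives $\Omega(\min\{T,n\sqrt T\})$. The convex bandit algorithm of [BJLR26] gives $\tilde O(n^{3/2}\sqrt T)$ through the Lovász extension. The closest private lower bound that we know is the $\Omega(n/\epsilon)$ bound of Azize and Basu [AB22] for linear bandits on the cube. Lower bounds for private experts against adaptive adversaries appear in [AFKT23], and private adversarial multi-armed bandits are studied in [ART25].

Our lower bound borrows three ideas.

- Each term of our penalty is a hidden-set function of the kind introduced in [SF11, GHIM09].
- Hiding a minimizer behind curvature has been used for non-private convex bandits [BLS25, RH26].
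- Lemma 6 is a fingerprinting argument [BUV14] in the form of a score attack [CWZ23]. Luu [Luu26] uses fingerprinting for multi-armed bandits. To handle adaptively chosen queries, we reveal the hidden variables one at a time, which makes the estimation errors orthogonal.

Our upper bound uses tree aggregation [DNPR10, CSS11], as do [ST13, CC18]. It also uses the Bayesian approach to minimax regret [BDKP15], a Shapley value estimator in the spirit of [LL17], and the logarithmic method [BS80]. Its noise is a variant of $K$-norm noise [HT10].

## 2 Preliminaries

### 2.1 Submodular Functions

A function $f$ is *submodular* if $f(S)+f(S')\ge f(S\cup S')+f(S\cap S')$ for all $S,S'$. If $f$ is monotone and submodular, so is $\min\{f,a\}$ for any constant $a$. We write $1_S$ for the indicator vector of $S$.

Given an ordering of $[n]$, the *greedy vector* $g$ assigns to each element its marginal value over its predecessors. It satisfies [Edm70]
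$$\langle g,1_S\rangle\le f(S)-f(\emptyset),\quad\text{with equality when $S$ is a prefix.}\tag{1}$$
If $|f|\le1$, then applying (1) to $\{i:g_i>0\}$ and to $[n]$ gives $\|g\|_1\le4$.

### 2.2 Tools from Differential Privacy

The first tool says that privacy limits changes in expectation. Proofs missing from the main text are in Appendix A.

**Lemma 1.** For probability measures $P,P'$ and a square-integrable $H$, the inequality
$$(\mathbb E_PH-\mathbb E_{P'}H)^2\le D\,(\mathbb E_PH^2+\mathbb E_{P'}H^2)$$
holds with $D=2$. It holds with $D=12\epsilon^2$ if $P(E)\le e^\epsilon P'(E)+2\epsilon^2$ and $P'(E)\le e^\epsilon P(E)+2\epsilon^2$ for all $E$.

The second tool gives pure privacy with dimension-free noise in each direction, provided that the possible shifts are few and known.

**Lemma 2.** Let $u_1,\dots,u_p\in\mathbb R^N$ have Euclidean norm at most $\rho$, and let $\eta>0$. There is a symmetric density $\psi$ with $\psi(z\pm u_t)\le e^\eta\psi(z)$ for all $z$ and $t$. For $Z\sim\psi$ and every unit vector $e$,
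$$\mathbb E\exp(\langle e,Z\rangle/b)\le4,\qquad\text{where } b=\big(1+2\sqrt{2\log(2p)}\big)\rho/\eta .$$

## 3 Lower Bounds

Both lower bounds come from one construction.

**Theorem 4 (Regret lower bound).** Let $n\ge c_1\log^4(nT)$ and $1\le k\le n^{1/3}$. Put $\gamma=3$ for the adaptive class and $\gamma=2$ for the oblivious class. For every algorithm that is $(\epsilon,\delta)$-private against the class, some adversary in the class forces
$$\mathrm{Regret}(T)=\tilde\Omega\Big(\min\Big\{\frac Tk,\ \ nk^{\gamma/2-1}\sqrt T+\frac{n^{3/2}k^{\gamma-3/2}}{\epsilon}\Big\}\Big).$$

Theorems 1 and 2 follow by taking $k=(\epsilon T/n^{3/2})^{2/(2\gamma-1)}$, clipped to $[1,n^{1/3}]$.

**Parameters.** Let $\lambda=c_0\log(nT)$. After changing $k$ by a polylogarithmic factor and ignoring at most half of the elements, we may assume that there are integers $q,m$ with
$$k=100q,\qquad n=8km,\qquad m\ge\lambda^4k^2 .$$
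We may also assume $\epsilon\ge1/T$, since the minimum in the theorem already equals $T/k$ at $\epsilon=1/T$. Set $c=10^{-4}$ and
$$B=\Big\lceil\frac T{k^\gamma}\Big\rceil,\qquad W=\sqrt{\lambda m},\qquad \theta=\min\Big\{\frac2n,\ \max\Big\{\frac c{\sqrt B},\ \frac{c^2\sqrt m}{6\epsilon\lambda B}\Big\}\Big\}.$$
A quantity is *negligible* if it is at most $\mathrm{poly}(n,T,\lambda)e^{-\lambda}$. A large $c_0$ makes it smaller than any fixed power of $1/(nT)$.

**The walks.** Draw independent standard Gaussians $Z_1,\dots,Z_T$ and $\xi_{i,r}$ for $i\in[n]$ and $r\ge1$. We call the $\xi_{i,r}$ *variables*. Element $i$ has a walk that starts at $0$, takes the steps $\operatorname{sgn}\xi_{i,1},\operatorname{sgn}\xi_{i,2},\dots$, and is absorbed at $\pm k$. The comparator $A$ is the set of elements absorbed at $+k$.

A variable is *used* if it supplies a step of its walk. This depends only on the earlier steps, and $nk^2$ variables are used in expectation. Let $\Xi$ be the largest absolute value among the used variables and the $Z_t$. By a union bound, $\mathbb E[\Xi^2;\,\Xi>\lambda]$ is negligible.

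The adversary reveals the walks gradually. The *level* $\ell_i$ is the position of $i$ after its revealed steps, and $i$ is *live* if $|\ell_i|<k$. The *current variable* of a live element is its first unrevealed one. To *advance* the element is to reveal this variable.

**The packets.** A *packet* is a set of $m$ live elements at one level. A live element in no packet is *loose*. Before round 1 the adversary runs the following *refill* procedure. All choices are made by a fixed rule.

1. While some level holds more than $32m$ loose elements, advance one of them.
2. While there are fewer than $q$ packets, form one from loose elements at a level whose distance from every existing packet is at least $2$. If this is impossible, *halt*: all remaining rounds have no packets.

Let $P_1,\dots,P_q$ be the packets of round $t$, in increasing order of level. For a packet $P$ define
$$\sigma_P(S)=\min\{|S\cap P|,|P\setminus S|\},\qquad v_P(S)=1_{S\cap P}-\frac{|S\cap P|}{m}1_P .$$
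Then $\|v_P(S)\|_2^2\le\sigma_P(S)\le m/2$ and $\|v_P(S)\|_1\le2\sigma_P(S)$. Let $v_t(S)=\sum_jv_{P_j}(S)$. We index these vectors by variables, identifying each packet element with its current variable and putting zeros elsewhere.

After round $t$, the adaptive adversary *charges* one packet that maximizes $\sigma_P(S_t)$. The oblivious adversary charges every packet. A packet with $B$ charges is *retired*: its elements are advanced one at a time, the packet is dissolved, and the refill procedure is run. In both cases at most $k^3$ packets are retired.

**The losses.** Define a penalty, and a version of it that exempts $A$:
$$\pi_t(S)=\sum_{j<q}\min\big\{|S\cap P_j|,\ |P_{j+1}\setminus S|\big\},$$
$$\pi_t^A(S)=\sum_{j<q}\min\big\{|S\cap P_j|,\ |P_{j+1}\setminus S|,\ W+|(S\cap P_j)\setminus A|+|(P_{j+1}\setminus S)\cap A|\big\}.$$
After a halt, $\pi_t$, $\pi_t^A$ and $v_t$ are zero. If $\Xi>\lambda$, all losses are zero. Otherwise
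$$f_t(S)=\frac{\theta}{2\lambda}\Big(4\lambda\,\pi^A_t(S)-\langle v_t(S),\xi\rangle\Big)+\frac{Z_t}{2\lambda}.\tag{2}$$

**Lemma 3.** (a) The functions $\pi_t$ and $\pi_t^A$ are submodular with values in $[0,qm]$, and $\pi_t^A(A)\le qW$.

(b) For every $S$, we have $\pi_t(S)\ge\sum_j\sigma_{P_j}(S)-\max_j\sigma_{P_j}(S)$.

So $f_t$ is submodular and $|f_t|\le\frac52\theta qm+\frac12\le1$. Each value of $(\xi,Z)$ therefore defines a valid adversary, which is oblivious when $\gamma=2$.

### 3.1 Regret Analysis of the Construction

Let $\bar f_t$ be given by (2) with $\pi_t$ in place of $\pi^A_t$, whatever the value of $\Xi$. In the *surrogate run*, the algorithm receives $\bar f_t(S_t)$ clipped to $[-1,1]$. Lemmas 4–6 concern this run.

We first show that the supply of packets lasts, and that the comparator is both hidden and profitable.

**Lemma 4.** The adversary halts with probability at most $3/5$.

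**Lemma 5.** (a) Except with negligible probability, $\pi^A_t(S_t)=\pi_t(S_t)$ for all $t$.

(b) For every $t$, we have $\mathbb E\langle v_t(A),\xi\rangle\ge m/1200$.

Next we bound what the played sets say about a variable before it is revealed. After round $T$, keep advancing elements one at a time until all are absorbed. The *public history* lists the played sets and the revealed variables in order of occurrence. It determines the packets and the vectors $v_t:=v_t(S_t)$.

For a used variable $a$, let $\mathcal G_a$ be the public history just before $a$ is revealed, and let $\hat\xi_a=\mathbb E[\xi_a\mid\mathcal G_a]$. Put $\hat\xi_a=0$ if $a$ is unused. Define
$$X=\sum_a\mathbb E\,\hat\xi_a^2,\qquad V=T+\sum_t\mathbb E\|v_t\|_2^2 .$$

**Lemma 6.** $X\le\min\{\theta^2V,\ 6\theta\epsilon\lambda\sqrt{TV}\}$.

*Proof.* Fix $a$. Condition on the algorithm's coins and on all other variables, and suppose that $a$ is used. Until $a$ is revealed, the run is determined by the numbers
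$$O_t=2\lambda\bar f_t(S_t)=\mu_t-\theta v_{t,a}\xi_a+Z_t,$$
where $\mu_t$ and $v_{t,a}$ are functions of $O_1,\dots,O_{t-1}$. Given the $O_t$ that precede the revelation, the density of $\xi_a$ is proportional to
$$\exp\Big(-\tfrac12\xi_a^2-\tfrac12\sum_t(O_t-\mu_t+\theta v_{t,a}\xi_a)^2\Big).$$
Its logarithmic derivative is $-\xi_a-\theta\sum_tv_{t,a}Z_t$, and this has mean zero. Since $v_{t,a}=0$ after the revelation, averaging gives
$$\hat\xi_a=-\theta\,\mathbb E\Big[\sum_{t=1}^Tv_{t,a}Z_t\ \Big|\ \mathcal G_a\Big].\tag{3}$$
The terms $v_{t,a}Z_t$ are martingale differences, so Jensen's inequality gives $X\le\theta^2V$.

For the second bound, put $H_t=\langle v_t,\xi-\hat\xi\rangle$. Multiply (3) by $\hat\xi_a$, take expectations and sum over $a$. Since $Z_t$ is independent of $(v_t,\xi)$,
$$X=-\theta\sum_t\mathbb E\big[Z_t\langle v_t,\hat\xi\rangle\big]=\theta\sum_t\mathbb E[Z_tH_t].\tag{4}$$

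We bound $\mathbb EH_t^2$ first. For $a\ne a'$, the product
$$v_{t,a}\,v_{t,a'}\,(\xi_a-\hat\xi_a)\,1\{a\text{ is revealed before }a'\}$$
is determined by $\mathcal G_{a'}$, because $v_{t,a'}\ne0$ only if round $t$ precedes the revelation of $a'$. So the cross terms of $\mathbb EH_t^2$ vanish. Also $v_{t,a}$ is determined by $\mathcal G_a$, and therefore
$$\mathbb EH_t^2=\sum_a\mathbb E\,v_{t,a}^2(\xi_a-\hat\xi_a)^2\le\sum_a\mathbb E\,v_{t,a}^2\xi_a^2\le\lambda^2\,\mathbb E\|v_t\|_2^2+1.\tag{5}$$

Now we use privacy. The quantity $H_t$ is a fixed function of $(\xi,S_1,\dots,S_T)$. Let $P_z$ be the law of this tuple given $Z_t=z$.

Take $|z|,|z'|\le\lambda$, and fix $\xi$ and the $Z_s$ with $s\ne t$. Except with probability at most $T^{-2}\le\epsilon^2$, these $Z_s$ and all used variables lie in $[-\lambda,\lambda]$. In that case the functions $\bar f$ for $z$ and for $z'$ form valid neighboring adversaries in the class. Since $\delta\le\epsilon^2$, Lemma 1 applies to $P_z,P_{z'}$ with $D(z,z')=12\epsilon^2$. For other $z,z'$ we use $D(z,z')=2$.

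For independent standard Gaussians $Z,Z'$, the Cauchy–Schwarz inequality gives
$$\mathbb E[Z_tH_t]=\mathbb E\big[Z(\mathbb E_{P_Z}H_t-\mathbb E_{P_{Z'}}H_t)\big]\le\sqrt{\mathbb E[Z^2D(Z,Z')]\cdot2\,\mathbb EH_t^2}\le6\epsilon\sqrt{\mathbb EH_t^2}.$$
Substitute this and (5) into (4), and apply Cauchy–Schwarz to the sum over $t$. ∎

*Proof of Theorem 4.* We start in the surrogate run. Let $\Pi=\sum_t\mathbb E\,\pi_t(S_t)$ and $\rho=2+\Pi/(mT)$. Lemma 3(b) gives $\|v_t\|_2^2\le\pi_t(S_t)+m/2$, so $V\le\rho mT$. By Lemma 6 and the choice of $\theta$,
$$BX\le c^2\rho mT .$$

Write $v_t=v_t^*+v_t'$, where $v_t^*$ comes from a charged packet that maximizes $\sigma_P(S_t)$. Lemma 3(b) gives $\|v_t'\|_1\le2\pi_t(S_t)$. Hence $\sum_t\mathbb E\langle v_t',\xi\rangle\le2\lambda\Pi$, up to a negligible term.

Let $u=\sum_tv_t^*$. A packet is retired after $B$ charges, so $\|u\|_\infty\le B$. Also $\|u\|_1\le mT$, and each $u_a$ is determined by $\mathcal G_a$. Therefore
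$$\mathbb E\langle u,\xi\rangle=\mathbb E\langle u,\hat\xi\rangle\le\sqrt{BmT\cdot X}\le c\rho mT=c\Pi+2cmT .$$
Up to a negligible term, the algorithm thus satisfies
$$\sum_t\mathbb E\big[4\lambda\pi_t(S_t)-\langle v_t,\xi\rangle\big]\ge(2\lambda-c)\Pi-2cmT\ge-2cmT .$$
For the comparator, $m\ge\lambda^4k^2$ gives $4\lambda qW\le m/(25\sqrt\lambda)\le cm$. By Lemmas 3(a) and 5(b),
$$\sum_t\mathbb E\big[4\lambda\pi^A_t(A)-\langle v_t(A),\xi\rangle\big]\le cmT-mT/1200 .$$

Now run the real game with the same randomness. If $\Xi\le\lambda$ and the event of Lemma 5(a) holds, the two runs coincide by induction on $t$. The complementary event contributes a negligible amount, because all the quantities above are bounded by $\mathrm{poly}(n,T,\lambda)(1+\Xi)$. Since $1/1200-3c>1/2000$, the real game satisfies
$$\mathbb E\sum_t\big(f_t(S_t)-f_t(A)\big)=\Omega(\theta mT/\lambda).$$
Some fixed value of $(\xi,Z)$ attains this bound, and it fixes both the adversary and $A$.

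If $T\ge k^\gamma$, then $B\le2T/k^\gamma$ and
$$\theta mT=\tilde\Omega\big(\min\{T/k,\ m\sqrt{k^\gamma T}+m^{3/2}k^\gamma/\epsilon\}\big).$$
If $T<k^\gamma$, then $B=1$ and $\theta mT=\Omega(T/k)$. Substituting $m=n/(8k)$ finishes the proof. ∎

## 4 A Matching Upper Bound

The notation of this section is independent of Section 3. Fix an integer $1\le k\le n$ and set
$$L=\lceil\log_2(nT)\rceil+1,\qquad J=(k+1)L,\qquad \zeta=\frac{c_2L^5\sqrt{nk}}{\epsilon}+\sqrt{\frac Tk}.$$
The algorithm keeps a *record* of its plays and noisy sums. It takes as a parameter a *forecaster*, which is a measurable map from records to $[0,k]^n$. We write $x$ for the forecaster's value on the current record.

**Blocks.** Each element has a level $\ell_i\in\{0,\dots,k\}$. There are $J$ *slots* $(j,r)$, with $0\le j\le k$ and $0\le r<L$, listed in decreasing order of $j$. Each slot holds at most one *block*, whose members all have level $j$. An element in no block lies in the *pool* of its level.

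A block $C$ is founded on a set $C^0$ of size $N_C$, and afterwards it can only lose members. Put $\zeta_C=\zeta\,(1+\sqrt{kN_C/n})$.

**Estimates.** For a block with current members $M$, and for $R\subseteq M$, let
$$w_R=\frac{1_R}{|R|}-\frac{1_{M\setminus R}}{|M\setminus R|},$$
omitting a term whose set is empty. The norm $\|w_R\|_2$ depends only on $|R|$. Let $p_0,\dots,p_{|M|}$ be probabilities proportional to these norms. The norms sum to at most $2\sum_{s\le|M|}s^{-1/2}$, so $\|w_R/p_{|R|}\|_2\le4\sqrt{|M|}$.

A round that *visits* $C$ produces a vector $v_t$ and an estimate $\hat g_t=\pm v_t$. To *publish* a set $I$ of visits to $C$ is to append $\sum_{t\in I}\hat g_t+Z$ to the record. Here $Z\in\mathbb R^{C^0}$ is fresh noise from Lemma 2 for the vectors $(2v_t)_{t\in I}$, with $\rho=8J\sqrt{N_C}$ and $\eta=\epsilon/(L+1)$.

Let $G_C$ be the sum of the estimates from all visits to $C$ so far. We number these visits and publish each dyadic interval of them when it is complete. Adding at most $L$ of these publications gives a running estimate $\tilde G_C$ of $G_C$.

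To *close* $C$ is to publish the set of all its visits, with fresh noise, and to return its members to their pool. Call this publication $Y_C$. If $C$ was never visited, nothing is published and $Y_C=0$.

**Algorithm 1.** Put each $i$ in the pool of the level nearest to $x_i$. In each round $t$, do the following.

1. *Repair.* Apply the first applicable rule below, and repeat until none applies.
   - (a) Call $i$ *displaced* if $|x_i-\ell_i|>1$, and *heavy* if it is a member of a block $C$ with $|\tilde G_{C,i}|>2\zeta_C$. Move one displaced or heavy element $i$ to the pool of the level nearest to $x_i$. If this leaves a block $C$ with fewer than $N_C/2$ members, close $C$.
   - (b) If a block has $|\sum_i\tilde G_{C,i}|>2N_C\zeta$, close it.
   - (c) Take a nonempty pool $F$, at level $j$. If slot $(j,\lfloor\log_2|F|\rfloor)$ is occupied, close its block. Otherwise found a block on $F$ in that slot.
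2. *Play.* Choose a uniform slot, and let $D$ be the set of members of all earlier slots. If the slot is empty, play $S_t=D$ and put $\hat g_t=0$. Otherwise visit its block: draw $s\sim p$, draw a uniform $s$-subset $R$ of its members, and play $S_t=D\cup R$. Append the slot and $S_t$ to the record.
3. *Estimate.* After a visit, draw $y_t\in\{\pm1\}$ with mean $f_t(S_t)$. Put $v_t=Jw_R/p_s$ and $\hat g_t=y_tv_t$. Publish the newly completed dyadic intervals.

After round $T$, close all blocks. The proof of Lemma 8 shows that each repair takes a bounded number of steps.

**Theorem 5 (Privacy guarantee).** Algorithm 1 is $\epsilon$-private for every forecaster.

*Proof.* Fix a complete record. It determines the blocks, the sets $S_t$, the vectors $v_t$ and all noise distributions. Its density is a factor that does not depend on the losses, times the expectation of a product of noise densities. The expectation is over independent signs $y_t$ with means $f_t(S_t)$.

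Each $y_t$ enters at most $L+1$ publications. By Lemma 2, flipping it changes the product by a factor of at most $e^\epsilon$. Replacing $f_t$ changes only the law of $y_t$, so the density changes by a factor of at most $e^\epsilon$. The played sets are part of the record. ∎

**Theorem 6 (Regret guarantee).** There is a finitely supported distribution on forecasters for which Algorithm 1 guarantees, against every adaptive adversary,
$$\mathrm{Regret}(T)=\tilde O\Big(\frac Tk+n\sqrt{kT}+\frac{(nk)^{3/2}}\epsilon\Big).$$

### 4.1 Regret Analysis of Algorithm 1

We begin with two reductions.

*Reduction to a prior.* The algorithm sees $f_t$ only through $y_t$. At each history, we may therefore replace $f_t$ by an independent random vertex, with mean $f_t$, of the polytope of submodular functions bounded by $1$. This preserves the expected regret against each $A$. So only finitely many pairs (adversary, $A$) matter.

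Suppose that every prior on these pairs admits a forecaster with expected regret at most $R^*$. Then some finite mixture of forecasters has regret at most $R^*+1$ for all pairs. Otherwise, separating the convex hull of the regret vectors from the orthant below $R^*+1$ would give a prior that violates the assumption. A mixture of $\epsilon$-private algorithms is $\epsilon$-private. From now on we fix a prior.

*Truncating the noise.* By Lemma 2 and $k\le n$, each noise vector of a block $C$ satisfies
$$\|Z\|_\infty\le\zeta_C/L,\qquad\Big|\sum_iZ_i\Big|\le N_C\zeta/L,\tag{6}$$
except with probability at most $1/(3T^2)$. There are at most $3T$ publications. Conditioning each noise vector on (6) therefore changes the regret of any forecaster by $O(1)$, and it keeps the noise symmetric. We analyze this truncated process.

In it, $\tilde G_C-G_C$ has coordinates at most $\zeta_C$ and coordinate sum at most $N_C\zeta$, in absolute value. The same bounds hold for each $\hat g_t$ from a visit to $C$. Rules (a) and (b) then ensure that
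$$\|Y_C\|_\infty\le5\zeta_C,\qquad\Big|\sum_iY_{C,i}\Big|\le5N_C\zeta .\tag{7}$$

We use the forecaster
$$x=k\,\mathbb E[1_A\mid\text{record}],$$
defined recursively along the truncated process and extended arbitrarily to other records. Count each play (with its estimate), each application of a repair rule and each final closing as one *step*. Then $x$ is a bounded martingale over the steps. Let $x_C^0$ be its value when $C$ is founded, and let $x_C^+$ be its value just after $C$ is closed. Rule (a) has priority, so $|x^0_{C,i}-\ell_i|\le1$ for every member $i$ of $C$.

Three lemmas bound the linearization error, the total size of the blocks, and the cost of the forecast moving while a block is open. Put
$$\Lambda=nk^2+T/\zeta+nkT/\zeta^2 .$$

**Lemma 7.** Condition on the adversary, on $A$, and on everything before the slot of round $t$ is chosen. Let $g_t=\mathbb E\,\hat g_t$. Then $\|g_t\|_1\le4$, $\ \mathbb E\|\hat g_t\|_2^2\le16Jn$, and
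$$k\big(\mathbb Ef_t(S_t)-f_t(A)\big)\le\langle g_t,\ell-k1_A\rangle+4 .$$

**Lemma 8.** $\mathbb E\sum_CN_C=\tilde O(\Lambda)$, where the sum is over all blocks ever founded.

**Lemma 9.** $\mathbb E\sum_C|\langle Y_C,x_C^+-x_C^0\rangle|=\tilde O(\zeta\Lambda)$.

*Proof of Theorem 6.* In Lemma 7, replace each $\ell_i$ by $x^0_{C,i}$ for the block $C$ that contains $i$. This costs at most $4$ per round. With $G_C$ denoting the final sum of $C$, we get
$$k\,\mathbb E\sum_t\big(f_t(S_t)-f_t(A)\big)\le8T+\mathbb E\sum_C\langle G_C,x_C^0-k1_A\rangle .$$
The noise $Y_C-G_C$ has mean zero given $A$ and the past, so we may replace $G_C$ by $Y_C$. The record at the closing of $C$ determines $Y_C$, so we may then replace $k1_A$ by $x_C^+$. By Lemma 9, the expected regret under the prior is
$$\tilde O\Big(\frac{T+\zeta\Lambda}k\Big)=\tilde O\Big(\frac Tk+\zeta nk+\frac{nT}\zeta\Big).$$
Substituting $\zeta$ and applying the two reductions gives the theorem. ∎

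*Proof of Theorem 3.* Let $\kappa=\min\{(T/n^2)^{1/3},(\epsilon T/n^{3/2})^{2/5}\}$. Then
$$\frac T\kappa=\max\Big\{(nT)^{2/3},\frac{(nT)^{3/5}}{\epsilon^{2/5}}\Big\}=\max\Big\{n\sqrt{\kappa T},\frac{(n\kappa)^{3/2}}\epsilon\Big\}.$$
If $\kappa<1$, playing a fixed set has regret at most $2T$, and Theorem 4 with $k=1$ gives $\tilde\Omega(T)$.

Let $\kappa\ge1$. If $T\le n^4/\epsilon$, then $\kappa\le n$, and Theorems 5 and 6 with $k=\lfloor\kappa\rfloor$ give $\tilde O(T/\kappa)$. If $T\le\max\{n^3,n^{7/3}/\epsilon\}$, then $\kappa\le n^{1/3}$, and Theorem 4 with $\gamma=3$ and $k=\kappa$ gives $\tilde\Omega(T/\kappa)$. ∎

## Appendix A. Omitted Proofs

### Proof of Lemma 1

Let $p,p'$ be densities with respect to a common measure. By Cauchy–Schwarz, the inequality holds with $D=\int(p-p')^2/(p+p')$, which is at most $2$.

Under the extra hypothesis, put $r=(p-e^\epsilon p')_++(p'-e^\epsilon p)_+$. Then $\int r\le4\epsilon^2$ and $r\le p+p'$. Since $e^\epsilon-1\le2\epsilon$, we have $|p-p'|\le2\epsilon\min\{p,p'\}+r$. Hence
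$$\frac{(p-p')^2}{p+p'}\le4\epsilon^2\min\{p,p'\}+2r,$$
and the right side integrates to at most $12\epsilon^2$. ∎

### Proof of Lemma 2

Let $\varphi$ be the standard Gaussian density on $\mathbb R^N$, and let $\Gamma\sim\varphi$. We use the following inequality [Vit96]. For every compact convex set $K'$,
$$\int\sup_{y\in K'}\varphi(z-y)\,dz=\mathbb E\exp\sup_{y\in K'}\Big(\langle\Gamma,y\rangle-\tfrac12\|y\|_2^2\Big)\le\exp\Big(\mathbb E\sup_{y\in K'}\langle\Gamma,y\rangle\Big).\tag{8}$$

Let $K=\mathrm{conv}\{\pm u_t/\rho\}$ and $w=\sqrt{2\log(2p)}$, so that $\mathbb E\sup_{y\in K}\langle\Gamma,y\rangle\le w$. Define the symmetric function
$$\psi_0(z)=\sup_{r\ge0,\ y\in rK}e^{-(2w+1)r}\varphi(z-y).$$
Shifting $z$ by a point of $rK$ changes $\psi_0$ by a factor of at most $e^{(2w+1)r}$. Also $\psi_0\ge\varphi$, so $\int\psi_0\ge1$.

For a unit vector $a$ and $y\in rK$, we have $e^{\langle a,z\rangle}\varphi(z-y)\le e^{1/2+r}\varphi(z-a-y)$. The sets $rK$ increase with $r$, so
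$$e^{\langle a,z\rangle}\psi_0(z)\le e^{1/2}\int_0^\infty2w\,e^{-2wr}\sup_{y\in rK}\varphi(z-a-y)\,dr .$$
By (8), the integral of the right side over $z$ is at most $2e^{1/2}<4$. Applying this to $\pm a$ also shows that $\psi_0$ is integrable.

Let $Z=bZ_0$, where $Z_0$ has density proportional to $\psi_0$. The moment bound follows. A shift of $Z$ by $\pm u_t$ is a shift of $Z_0$ by a point of $(\rho/b)K$, and $(2w+1)\rho/b=\eta$. ∎

### Proof of Lemma 3

(a) Put $U=S\cap(P_j\cup P_{j+1})$. Adding the modular function $|S\cap P_{j+1}|$ to the $j$-th term of $\pi_t$ gives $\min\{m,|U|\}$. Adding it to the $j$-th term of $\pi_t^A$ gives
$$\min\Big\{m,\ |U\setminus A|+\min\{|U\cap A|,\ W+|A\cap P_{j+1}|\}\Big\}.$$
Both are truncations of monotone submodular functions. The bounds on the values are immediate.

(b) Let $a_j=|S\cap P_j|$ and fix $0\le y<\max_j\sigma_{P_j}(S)$. Let $j<j'$ be consecutive among the indices with $\sigma_{P_j}(S)>y$. Let $h$ be the last index in $[j,j')$ with $a_h>y$. Either $h+1=j'$ or $a_{h+1}\le y<m/2$. In both cases $m-a_{h+1}>y$, so the $h$-th term of $\pi_t(S)$ exceeds $y$.

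The number of terms exceeding $y$ is therefore at least $|\{j:\sigma_{P_j}(S)>y\}|-1$. Integrate over $y$. ∎

### Proof of Lemma 4

Call a variable *opened* once it has been revealed or has been the current variable of a packet element. In the surrogate run, unopened variables have influenced nothing. Given the run so far and the opened variables, they are independent standard Gaussians.

Let $\ell_i'$ be the position of $i$ after its opened steps. Each opening is a fair $\pm1$ step of one $\ell'_i$, and loose elements have $\ell'_i=\ell_i$. We follow the process until the halt or the end of the game.

The sum $\sum_{i<i'}|\ell'_i-\ell'_{i'}|$ is a submartingale with values in $[0,kn^2/2]$. An opening in step 1 of a refill raises its conditional expectation by at least $32m$, because at least $32m$ other elements share the position. The expected number of these openings is thus at most $kn^2/(64m)=nk^2/8$.

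Forming packets causes at most $m(q+k^3)\le nk^2/4$ further openings. Each opening raises $\sum_i\ell_i'^2$ by $1$ in expectation. So $\mathbb E\sum_i\ell_i'^2\le3nk^2/8$ at the end.

At a halt, at most $3q$ levels lie within distance $1$ of a packet, and each holds at most $32m$ loose elements. Every other level holds fewer than $m$. Counting the packets too, at most $97qm+2km\le3n/8$ elements are live. Then $\sum_i\ell_i'^2\ge5nk^2/8$, and Markov's inequality applies. ∎

### Proof of Lemma 5

Condition on the run up to the choice of $S_t$ and on all opened variables. The events $i\in A$ are then independent, with probabilities $(k+\ell_i')/(2k)$. A packet element with current variable $\xi_i$ has $\ell'_i=\ell_i+\operatorname{sgn}\xi_i$.

(a) Consecutive packets are at least two levels apart. So for some $p$, these probabilities are at most $p$ on $P_j$ and at least $p$ on $P_{j+1}$. The count $|(S_t\cap P_j)\setminus A|+|(P_{j+1}\setminus S_t)\cap A|$ is a sum of at most $2m$ independent indicators. Its mean is at least
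$$(1-p)|S_t\cap P_j|+p\,|P_{j+1}\setminus S_t|\ge\min\{|S_t\cap P_j|,|P_{j+1}\setminus S_t|\}.$$
By Hoeffding's inequality, it falls more than $W$ below its mean with probability at most $e^{-W^2/m}=e^{-\lambda}$. Take a union bound over $j$ and $t$.

(b) Let $\bar\xi_P$ be the average current variable in $P$. Then $\langle v_P(A),\xi\rangle=\sum_{i\in P\cap A}(\xi_i-\bar\xi_P)$. The conditional expectation of $\langle v_t(A),\xi\rangle$ is therefore
$$\frac1{2k}\sum_P\sum_{i\in P}\operatorname{sgn}(\xi_i)(\xi_i-\bar\xi_P)\ge\frac Q{2k},\qquad Q=\sum_P\Big(\sum_{i\in P}|\xi_i|-\Big|\sum_{i\in P}\xi_i\Big|\Big)\ge0 .$$

The algorithm can bias $Q$ by influencing which packets are retired, so we take a union bound over its options. The packets are determined by $\xi$ and by the list of positions in $[q]$ of the packets retired so far. There are at most $(q+1)^{k^3}$ such lists.

For a fixed list, the packets depend only on revealed variables. Unless the adversary has halted, their $qm$ current variables are conditionally independent standard Gaussians. As a function of these, $Q$ is $2\sqrt{qm}$-Lipschitz, with mean $q\sqrt{2/\pi}\,(m-\sqrt m)\ge0.7qm$. By Gaussian concentration, $Q<qm/2$ has probability at most $e^{-qm/200}$.

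Since $qm\ge\lambda^4k^3/100$, the union of these events over all lists has negligible probability. By Lemma 4, $Q\ge qm/2$ in round $t$ with probability at least $1/3$. Hence $\mathbb E\langle v_t(A),\xi\rangle\ge qm/(12k)=m/1200$. ∎

### Proof of Lemma 7

Order the elements by slot, and uniformly at random within each block. Let $g$ be the resulting greedy vector of $f_t$. Consider a member $i$ of a block with $N$ members, and let $D$ be the set of members of earlier slots. The position of $i$ in its block is uniform, so
$$\mathbb Eg_i=\frac1N\sum_{s=1}^N\mathbb E\big[f_t(D\cup R)\,\big|\,|R|=s,\,i\in R\big]-\frac1N\sum_{s=0}^{N-1}\mathbb E\big[f_t(D\cup R)\,\big|\,|R|=s,\,i\notin R\big].$$
This equals $\sum_{s=0}^N\mathbb E\big[f_t(D\cup R)\,w_R(i)\,\big|\,|R|=s\big]=\mathbb E\,\hat g_{t,i}$. Thus $g_t=\mathbb Eg$ and $\|g_t\|_1\le4$.

A block with $N$ members is visited with probability $1/J$, and then $\|\hat g_t\|_2^2\le16J^2N$. Summing over blocks gives the second-moment bound.

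Finally, $S_t$ is distributed as a prefix of the ordering whose length is independent of the ordering. The level of the chosen slot is uniform. So, given the ordering, the probability that $i\in S_t$ lies in $[\frac{\ell_i}{k+1},\frac{\ell_i+1}{k+1}]$. This interval contains $\ell_i/k$. By (1), $f_t(S_t)-f_t(A)\le\langle g,1_{S_t}-1_A\rangle$, and the last claim follows from $\|g\|_1\le4$. ∎

### Proof of Lemma 8

The blocks and the nonempty pools partition $[n]$. Let
$$\Psi=\sum_{\text{parts }F}|F|\log_2(n/|F|)\in[0,nL].$$
A move under rule (a) changes $\Psi$ by $O(L)$, and founding a block leaves it unchanged. Merging parts of sizes $a$ and $b$ lowers it by at least $\min\{a,b\}$. So a closing never raises $\Psi$, and closing $C$ under rule (c) lowers it by at least $N_C/2$.

A block closed under rule (a) has lost more than $N_C/2$ members to moves. The blocks closed after round $T$ have total founding size at most $2n$. Therefore
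$$\sum_CN_C\le O(L)\,(n+\#\text{moves})+\sum_{C\text{ closed by (b)}}N_C .\tag{9}$$

This accounting also shows that repairs terminate, for any forecaster and any noise. During one repair, at most $J$ visited blocks are closed, so $x$ changes at most $J$ times. There are thus at most $n(J+1)$ moves of displaced elements, $n$ moves of heavy elements, and $J$ applications of rule (b). The potential $\Psi$ then bounds the number of closings under rule (c), and hence the number of foundings.

We now bound the right side of (9). When $i$ is displaced, $x_i$ has changed by more than $1/2$ since its level was last set. The martingale $x_i$ has total variance at most $k^2/4$. So the expected number of moves of displaced elements is at most $nk^2$.

Write the final sum of $C$ as $G_C=\bar G_C+E_C$, where $\bar G_{C,i}$ is the sum of $g_{t,i}$ over the rounds in which $i$ is a member of $C$. By Lemma 7 and the orthogonality of martingale differences,
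$$\sum_C\|\bar G_C\|_1\le4T,\qquad\mathbb E\sum_C\|E_C\|_2^2\le16JnT .$$
Put $b_C=2\|\bar G_C\|_1/\zeta+4\|E_C\|_2^2/\zeta^2$, so that $\mathbb E\sum_Cb_C=\tilde O(\Lambda)$.

A heavy element has $|G_{C,i}|>\zeta$, and this coordinate does not change after it leaves. So at most $b_C$ heavy elements leave $C$.

A block closed under rule (b) has $\|G_C\|_1>N_C\zeta$. Then either $\|\bar G_C\|_1>N_C\zeta/2$, or $\|E_C\|_2^2\ge\|E_C\|_1^2/N_C>N_C\zeta^2/4$. In both cases $N_C\le b_C$. Substituting these bounds into (9) proves the lemma. ∎

### Proof of Lemma 9

Fix a block $C$, and let $\Delta=x_C^+-x_C^0$. Its *survivors* are its members just before the step that closes it. There are at least $N_C/2$ of them. Put $\phi(d)=\min\{d^2,|d|\}$ and
$$U_C=\sum_{i\in C^0}|\Delta_i|,\qquad Q_C=\sum_{i\in C^0}\ \sum_{i'\text{ survivor}}\phi(\Delta_i-\Delta_{i'}).$$
For each survivor $i'$,
$$\langle Y_C,\Delta\rangle=\sum_iY_{C,i}(\Delta_i-\Delta_{i'})+\Delta_{i'}\sum_iY_{C,i}.$$
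Averaging over the survivors and using (7), we get
$$|\langle Y_C,\Delta\rangle|\le\frac{10\zeta(1+a)}{N_C}\sum_{i,i'}|\Delta_i-\Delta_{i'}|+10\zeta U_C,\qquad a=\sqrt{kN_C/n}.$$
We have $a|d|\le1+|d|+a^2\phi(d)$ for all $d$, and $\sum_{i,i'}|\Delta_i-\Delta_{i'}|\le2N_CU_C$. Hence
$$|\langle Y_C,\Delta\rangle|\le10\zeta\Big(N_C+5U_C+\frac kn\,Q_C\Big).\tag{10}$$

We bound the last two terms using optional stopping. If a submartingale takes values in an interval of length $k$, then its increments over disjoint intervals between stopping times have expected sum at most $k$.

*The terms $U_C$.* Fix an element $i$ and a slot at level $j$. The blocks in this slot have disjoint lifetimes, and $|x_i-j|$ is a submartingale in $[0,k]$. If $i\in C^0$, then $|x^0_{C,i}-j|\le1$, so
$$|\Delta_i|\le2+|x^+_{C,i}-j|-|x^0_{C,i}-j| .$$
Summing over elements and slots gives $\mathbb E\sum_CU_C\le nJk+2\,\mathbb E\sum_CN_C$.

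*The terms $Q_C$.* Fix $i\ne i'$. Let $d=x_i-x_{i'}$ and $h(d)=\sqrt{1+d^2}$. Then $h(d)$ is a submartingale in $[1,k+1]$.

For each block founded on a set containing both elements, consider the interval from its founding to the first step after which neither is a member. These intervals are disjoint. Each starts at a value $d_0$ with $|d_0|\le2$. Since $h$ is convex and $h''\ge10^{-3/2}$ on $[-3,3]$,
$$h(d_0+z)-h(d_0)-h'(d_0)z=\Omega(\phi(z))\quad\text{for all }z.$$
When $z$ is the increment of $d$ over the interval, the linear term has mean zero. So the expected sum of $\phi(z)$ over these intervals is $O(k)$.

If $i'$ is a survivor, the interval ends with the closing step, and $z=\Delta_i-\Delta_{i'}$. Summing over pairs gives $\mathbb E\sum_CQ_C=O(n^2k)$.

Substitute both bounds and Lemma 8 into (10). The total is $\tilde O(\zeta(\Lambda+nk^2))=\tilde O(\zeta\Lambda)$. ∎
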